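# The Optimal Uniform Order of Bounded Multistep Primal Affine Scaling Is $(1+\sqrt{17})/4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saigal obtained three step quadratic convergence for the primal affine scaling method, and measured its efficiency against a hypothetical two step quadratic method. We determine how far one can go by combining all the affine scaling directions computed so far. Let $\rho=(1+\sqrt{17})/4=1.2807\ldots$. With one momentum term we obtain one step Q-order $\rho$, hence three step order $2.10$, with no non-degeneracy assumption and with the dual estimates converging to the analytic center. We then prove a matching lower bound. No method that combines past directions with bounded coefficients has order above $\rho$ per direction uniformly over the linear programs, of all sizes, that satisfy Saigal's corrector estimate with constant 5. In this uniform sense two step quadratic convergence is impossible.

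**Key words:** Linear programming, affine scaling, momentum, order of convergence, lower bounds.

**Abbreviated title:** Optimal order of multistep affine scaling

## 1 Introduction

We ask how fast the linear program

$$\text{minimize } c^Tx,\qquad Ax=b,\quad x\ge 0,$$

with $A$ of size $m\times n$, can be solved by moving along primal affine scaling directions. The following hold throughout.

**Assumption 1** *There is a feasible $x>0$, and there is an optimal solution.*

**Assumption 2** *The rows of $A$ are linearly independent.*

**Assumption 3** *Not every feasible point is optimal.*

The method is due to Dikin [2]. Its primal and dual convergence under degeneracy was established by Dikin [3] and by Tsuchiya and Muramatsu [12]. Tsuchiya and Monteiro [11] found that a step which halves the optimality gap acts as a Newton centering step, and obtained two step order 1.3. Saigal [8] placed two such corrector steps after each predictor step and obtained three step order 2. Higher efficiencies are known for other directions, such as the power scaling direction [9] and primal-dual directions [14]. For Dikin's direction, Saigal's is the best published efficiency that we know of. His paper ends with a table, based on Ostrowski's measure [7], whose last row is a two step quadratic method. This raises the question of how much of the distance to that row can be covered.

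These rates rest on one estimate. Let $\mu$ be the gap, and let $z$ be the relative deviation of the iterate from the central direction of approach to the optimal face. After a step that halves the gap, the deviation is at most

$$\Gamma(\|z\|_\infty^2+\mu^2) \tag{1}$$

for some constant $\Gamma$; compare [8, (33)]. In Section 3 we define the class $\mathcal C(\Gamma)$ of programs with a unique solution for which (1) holds with a given $\Gamma$. Every program with a unique solution lies in such a class.

We allow a method to use any linear combination of the directions at all previous iterates, with coefficients below an arbitrary prescribed bound. It may choose them with full knowledge of the program, and it need not stay near the center. A lower bound for such methods has to be uniform over a class of programs, because on a single program the directions may eventually span the null space of $A$. Put

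$$\rho=\frac{1+\sqrt{17}}4,\qquad \lambda=\frac1\rho=\rho-\frac12 .$$

We prove three things.

1. An implementable method with one momentum term has one step Q-order $\rho$ on every program satisfying Assumptions 1–3. Its primal limit is in the relative interior of the optimal face and its dual limit is the analytic center (Theorem 8).
2. If the optimal value is used in choosing the coefficients, then from well centered starting points with small gap the order $\rho$ is attained with constants depending only on $\Gamma$ (Theorem 9).
3. For every $K$, every coefficient bound and every initial gap $\mu_0\le2^{-8}$, some program in $\mathcal C(5)$ has a well centered starting point from which all these methods have gap above $\mu_0^{7\rho^k}$ after $k\le K$ directions (Theorem 14).

The programs in the third result depend on $K$ and have very many redundant constraints. That result says nothing about rates whose constants, or whose starting iteration, depend on the individual program.

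Extrapolation has been applied to affine scaling before. Kovacevic-Vujcic [4] derives an auxiliary sequence that converges faster than the iterates. Morshed and Noor-E-Alam [5] add momentum and obtain a linear rate for the iterates. The form of our momentum step, and the use of linear spans as a model for lower bounds, come from first order methods [6]. Steering an interior point path by repeated redundant constraints is an idea of Deza, Nematollahi, Peyghami and Terlaky [1]. Here we use such constraints to prescribe a whole field of directions.

Section 2 fixes notation and recalls known results, and Section 3 studies the direction near the optimal face. Section 4 presents the new method and Section 5 its rate. Section 6 constructs programs with prescribed directions, Section 7 proves a growth lemma, and Section 8 combines the two into the lower bound. Section 9 compares efficiencies.

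## 2 The Affine Scaling Method and Span Sequences

Let $c^*$ be the optimal value and $\mu(x)=c^Tx-c^*$. We write $e$ for a vector of ones, $\phi(d)=\max_j d_j$, and $\log$ for the logarithm to base 2. At an interior point $x$, with $X=\operatorname{diag}(x)$, define

$$y=(AX^2A^T)^{-1}AX^2c,\qquad s=c-A^Ty,\qquad d=Xs,\qquad p(x)=\frac{X^2s}{\|d\|^2}.$$

Thus $p(x)$ is the affine scaling direction, normalized as the solution of

$$\text{minimize } \|X^{-1}p\|^2,\qquad Ap=0,\quad c^Tp=1. \tag{2}$$

The classical method with step size $\frac12$ is

$$x\ \longleftarrow\ x-\frac{X^2s}{2\phi(d)}. \tag{3}$$

Let $N$ be the set of indices of the variables that vanish on the whole optimal face, $B$ its complement, and $q=|N|$. Let $(y^*,s^*)$ be the analytic center of the optimal dual face. By the K.K.T. conditions, it is the unique dual solution with $s^*_B=0$ and $s^*_N>0$ for which

$$Ap^*=0\ \text{ for some } p^* \text{ with } q\,s_j^*p_j^*=1\quad(j\in N). \tag{4}$$

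We use two known results.

**Theorem 1** *1. Under iteration (3), $x$ converges to a relative interior point of the optimal face and $(y,s)$ converges to $(y^*,s^*)$.*

*2. The vectors $y$, $s$ and $p(x)$ are bounded over all interior points $x$.*

**Proof:** Part 1 is in [3] and [12]. For Part 2, see [13] for $y$ and $s$, and [10] for $p$. ∎

We call $x^0,\dots,x^k$ an **$M$-span sequence** if $x^0,\dots,x^{k-1}$ are interior points, $x^k$ is feasible, and

$$x^i=x^0-\sum_{j<i}a_{ij}\,p(x^j),\qquad |a_{ij}|\le M\qquad(1\le i\le k). \tag{5}$$

Since $\sum_j a_{ij}\le\mu(x^0)$, nonnegative coefficients are automatically bounded by $\mu(x^0)$. This covers every step size rule, with or without nonnegative momentum. Larger $M$ admits multistep, Runge–Kutta and Anderson type combinations, each evaluation of $p$ counting as one step.

## 3 The Affine Scaling Step near the Optimal Face

If $Ax=b$ then $\mu(x)=s_N^{*T}x_N$. With $S_N^*=\operatorname{diag}(s_N^*)$, define

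$$w(x)=qS_N^*x_N-\mu(x)e,\qquad z(x)=\frac{w(x)}{\mu(x)},\qquad g(x)=qS_N^*p_N(x)-e,$$

and $\varepsilon(x)=\|z(x)\|_\infty+\mu(x)$. Then $e^Tz=e^Tg=0$. The map $w$ is affine, and

$$\mu(x-tp)=\mu-t,\qquad w(x-tp)=\mu z-tg. \tag{6}$$

In particular, the step $t=\mu/2$ leads to the deviation $2z-g$. We also use the computable quantities

$$\gamma=\frac{\|d\|^4}{\sum_j d_j^3},\qquad \omega=\gamma X^{-1}p=\frac{\gamma d}{\|d\|^2}. \tag{7}$$

Part 1 of the next lemma is the centering property found in [11] and [8]. We include a short proof.

**Lemma 2** *Fix $\eta>0$. For interior points with $x_B\ge\eta e$ and $\varepsilon=\varepsilon(x)$ small enough, the following hold, with constants depending only on $\eta$ and the program.*

1. *$g=2z+O(\varepsilon^2)$.*
2. *$\gamma=\mu(1+O(\varepsilon^2))$, $\ \omega_N=e+z+O(\varepsilon^2)$ and $\omega_B=O(\mu)$.*
3. *$s=s^*+O(\varepsilon^2)$.*

**Proof:** Let $\mathcal L=\{qS_N^*p_N:Ap=0\}$ and $\mathcal L_0=\mathcal L\cap e^\perp$. By (4), $e\in\mathcal L$. Subtracting an optimal solution from $x$ shows that $e+z\in\mathcal L$, so $z\in\mathcal L_0$. For $v\in\mathcal L$ put

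$$Q(v)=\min\{\|X_B^{-1}p_B\|^2: Ap=0,\ qS_N^*p_N=v\}.$$

This is a positive semidefinite quadratic form, bounded uniformly for $x_B\ge\eta e$. By (2), $g$ minimizes over $\mathcal L_0$ the function

$$\sum_{j\in N}\Big(\frac{1+g_j}{1+z_j}\Big)^2+\mu^2Q(e+g).$$

This function is uniformly strongly convex. Its gradient at $2z$ is $2e+O(\varepsilon^2)$, and $e\perp\mathcal L_0$. Part 1 follows.

Let $\bar\omega=\mu X^{-1}p$. For $j\in N$ we have $\bar\omega_j=(1+g_j)/(1+z_j)=1+z_j+O(\varepsilon^2)$. Also $\|\bar\omega_B\|^2=\mu^2Q(e+g)=O(\mu^2)$. As $e^Tz=0$, both $\|\bar\omega\|^2$ and $\sum_j\bar\omega_j^3$ equal $q+O(\varepsilon^2)$. Now $d=\mu\bar\omega/\|\bar\omega\|^2$, so $\gamma=\mu\|\bar\omega\|^2/\sum_j\bar\omega_j^3$. This gives Part 2. Part 3 follows from $s_j=d_j/x_j$, where $x_j=\mu(1+z_j)/(qs_j^*)$ on $N$ and $x_j\ge\eta$ on $B$. ∎

For $\Gamma\ge1$, let **$\mathcal C(\Gamma)$** consist of the programs, of any size, that have a unique optimal solution and the following property: every $x$ with $Ax=b$, $0<\mu\le1/\Gamma$ and $\|z\|_\infty\le1/\Gamma$ is positive and satisfies

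$$\|g-2z\|_\infty\le\Gamma(\|z\|_\infty^2+\mu^2). \tag{8}$$

**Corollary 3** *A program with a unique optimal solution $x^*$ lies in $\mathcal C(\Gamma)$ for all large $\Gamma$.*

**Proof:** Uniqueness implies that $A_B$ has independent columns. Hence $x-x^*=O(\mu)$ when $\|z\|_\infty\le1$, and Lemma 2 applies. ∎

When $\mu$ is known, (8) alone gives Saigal's cycle. From $z=O(\mu^2)$, a step to the gap $\mu^2$ leaves $z=O(\mu)$, and two halving steps restore $z=O(\mu^4)$. So three step order 2 is attainable uniformly on $\mathcal C(\Gamma)$.

**Lemma 4** *Under iteration (3), $\|z\|_\infty/\mu\to0$.*

**Proof:** The iteration multiplies $x_j$ by $1-d_j/(2\phi(d))$. For $j\in B$ this factor tends to 1 by Theorem 1, so eventually $\phi(d)$ is attained in $N$. Since $s_N\to s_N^*>0$, the ratio $r_k=\min_{j\in N}d_j^k/\phi(d^k)$ eventually lies in $(0,1]$ and satisfies $r_{k+1}=r_k(2-r_k)(1+o(1))$. Hence $r_k\to1$, and so $z\to0$.

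By Lemma 2, the step is then $x-t\mu p$ with $t=\frac12+O(\varepsilon)$. By (6), the new deviation is $(z-tg)/(1-t)=O(\varepsilon^2)$. The new value of $\|z\|_\infty/\mu$ is therefore $O(\varepsilon)(1+\|z\|_\infty/\mu)$, and $\varepsilon\to0$. ∎

## 4 Extrapolated Primal Affine Scaling Method

A halving step produces a point very close to the central direction. Our method never evaluates a direction at such a point, except at the start. It extrapolates along the line through the last two of them. These iterations are organized in *runs*, and a run that fails a test is abandoned in favor of one classical step.

**Step 0** Let $\bar x$ be an interior point.

**Step 1** Classical Step: Apply (3) to $\bar x$. Begin a run with $x^0=\bar x$ and $k=0$.

**Step 2** Direction: Compute $y^k,s^k,d^k,p^k$ at $x^k$. If $\sum_j(d_j^k)^3\le0$, go to Step 1. Otherwise compute $\gamma_k$ and $\omega^k$ from (7). If $k=0$, let $J=\{j:\omega_j^0>\frac12\}$, with indicator vector $1_J$.

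**Step 3** Halving Step: Set

$$h^k=x^k-\tfrac12\gamma_kp^k,\qquad \hat\varepsilon_k=\gamma_k+\|\omega^k-1_J\|_\infty .$$

If $k=0$, set $x^1=h^0$ and go to Step 6.

**Step 4** Target Gap: Set $\tau_k=\sqrt{\gamma_k}\,(\hat\varepsilon_k+\hat\varepsilon_{k-1})$. If $\gamma_k>\frac23\gamma_{k-1}$ or $\tau_k>\frac14\gamma_k$, go to Step 1.

**Step 5** Extrapolation: Set

$$x^{k+1}=h^k+\beta_k(h^k-h^{k-1}),\qquad \beta_k=\frac{\gamma_k/2-\tau_k}{c^Th^{k-1}-c^Th^k}.$$

**Step 6** Acceptance: If $x^{k+1}>0$ and $x_j^{k+1}\ge x_j^0/2$ for all $j\notin J$, increase $k$ by one and go to Step 2. Otherwise go to Step 1.

Each iteration needs one direction and $O(n)$ further operations. The denominator in Step 5 is $\gamma_1/2$ for $k=1$, and $\gamma_{k-1}/2-\tau_{k-1}+\gamma_k/2\ge\gamma_{k-1}/4$ for $k\ge2$. Thus

$$0<\beta_1\le1,\qquad 0<\beta_k\le2\gamma_k/\gamma_{k-1}\quad(k\ge2). \tag{9}$$

By induction, $h^{k-1}-h^k$ and $x^k-x^{k+1}$ are nonnegative combinations of $p^0,\dots,p^k$. So a run is a span sequence. As $c^T(x^k-x^{k+1})\le\gamma_k$, Theorem 1 gives

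$$\|x^{k+1}-x^k\|=O(\gamma_k). \tag{10}$$

## 5 Rate of Convergence of the Extrapolated Method

Write $\mu_k$, $z^k$, $\varepsilon_k$ for the values at $x^k$, and $L_k=-\log\mu_k$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

**Lemma 5** *Suppose that $J=N$, that $x^{k-1}$ and $x^k$ are as in Lemma 2, and that Step 5 is reached. Then $\hat\varepsilon_j\asymp\varepsilon_j$ for $j=k-1,k$, and*

$$\mu_{k+1}=\tau_k+O(\tau_k^2),\qquad z^{k+1}=O(\mu_{k+1}).$$

**Proof:** The first claim follows from Lemma 2 alone. Next,

$$\mu_{k+1}=\mu_k-\gamma_k+\tau_k=\tau_k+O(\mu_k\varepsilon_k^2)=\tau_k+O(\tau_k^2).$$

By (6) and Lemma 2, $w(h^j)=O(\mu_j\varepsilon_j^2)$ for $j=k-1,k$. By (9), $\beta_k=O(\mu_k/\mu_{k-1})=O(1)$; for $k=1$ we use $\mu_1\asymp\mu_0$. Since $w$ is affine,

$$w(x^{k+1})=(1+\beta_k)w(h^k)-\beta_kw(h^{k-1})=O\big(\mu_k(\varepsilon_k^2+\varepsilon_{k-1}^2)\big)=O(\tau_k^2).\qquad∎$$

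Once $z^j=O(\mu_j)$ for $j=k-1,k$, the lemma gives $\mu_{k+1}\asymp\tau_k\asymp\mu_k^{1/2}\mu_{k-1}$. Equivalently,

$$L_{k+1}-\rho L_k=-\lambda(L_k-\rho L_{k-1})+O(1). \tag{11}$$

**Proposition 6** *Some run is never abandoned.*

**Proof:** Otherwise $\bar x$ goes through the whole sequence (3). Its components in $B$ are then bounded below by some $2\eta>0$. Consider a run that begins late. All constants below are independent of the run.

By Lemmas 2 and 4, $\mu_0$ is as small as we wish, $\|z^0\|_\infty\le\mu_0$ and $J=N$. Also $\mu_1=\mu_0(\frac12+O(\mu_0^2))$ and $z^1=O(\mu_0^2)$. With (10), this shows that $x^1$ is accepted.

Let $C\ge1$ be the constant in the last estimate of Lemma 5. Suppose that $x^1,\dots,x^k$ have been accepted, with $\mu_j\le0.6\mu_{j-1}$ and $\|z^j\|_\infty\le C\mu_j$. Then (11) holds at the indices $1,\dots,k-1$. It also holds at $k$ with $-\log\tau_k$ in place of $L_{k+1}$. Since $|L_1-\rho L_0|\le(\rho-1)L_0+O(1)$ and $\lambda<1$,

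$$\log\frac{\mu_k}{\tau_k}\ \ge\ (\rho-1)L_k-\lambda(\rho-1)L_0-O(1)\ \ge\ (\rho-1)(1-\lambda)L_0-O(1).$$

For small $\mu_0$ both tests of Step 4 are therefore passed. Lemma 5 gives $0<\mu_{k+1}\le0.6\mu_k$ and $\|z^{k+1}\|_\infty\le C\mu_{k+1}$, so $x_N^{k+1}>0$. By (10), $\|x^{k+1}-x^0\|=O(\mu_0)$, so $x^{k+1}$ is accepted. Hence the run is infinite, a contradiction. ∎

**Proposition 7** *In an infinite run, $J=N$, $x^k$ converges to a relative interior point of the optimal face, and $\varepsilon_k\to0$.*

**Proof:** By Step 4, $\gamma_k$ decreases geometrically and $\hat\varepsilon_k\le\sqrt{\gamma_k}/4$. So $\omega^k\to1_J$, and by (10) $x^k$ converges to some $x^*$. From (7), $\sum_j\omega_j^3=\|\omega\|^2>0$. Hence $\phi(\omega^0)\ge1$ and $J\ne\emptyset$. Also $d=\gamma\omega/\|\omega\|^2$, so $d^k/\gamma_k\to1_J/|J|$.

For $j\notin J$, Step 6 gives $x_j^*>0$, and so $s_j^k\to0$. For $j\in J$ we have $x_j^k=\gamma_kp_j^k/\omega_j^k\to0$. Moreover $s_j^k>0$ for large $k$, and

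$$s_j^kp_j^k=(\omega_j^k)^2/\|\omega^k\|^2\to1/|J|.$$

The sequence $(y^k,s^k,p^k)$ is bounded. Each of its accumulation points thus gives a dual feasible solution strictly complementary to $x^*$. So $J=N$, and $x^*$ is in the relative interior of the optimal face. Each accumulation point also satisfies (4), so $s^k\to s^*$. Then $s_j^*x_j^k/\gamma_k\to1/q$ on $N$, which gives $z^k\to0$ and $\mu_k\to0$. ∎

**Theorem 8** *Under Assumptions 1–3, the method of Section 4 enters an infinite run after finitely many iterations. In that run $x^k$ converges to a point $x^*$ in the relative interior of the optimal face, and*

$$\mu_{k+1}\asymp\mu_k^{\,\rho},\qquad \|x^k-x^*\|=O(\mu_k),\qquad \|(y^k,s^k)-(y^*,s^*)\|=O(\mu_k^2).$$

*The constants may depend on the program and the starting point.*

**Proof:** By Propositions 6 and 7, Lemma 5 applies for all large $k$. Hence $z^k=O(\mu_k)$ and (11) holds. As $\lambda<1$, the sequence $L_{k+1}-\rho L_k$ is bounded, which is the first claim. The second follows by summing (10), and the third from Lemma 2 and Assumption 2. ∎

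With the exact gap in place of $\gamma_k$, the same scheme works uniformly.

**Theorem 9** *Let the program be in $\mathcal C(\Gamma)$, and let $x^0$ be an interior point with $\|z^0\|_\infty\le\mu_0\le1/(32\Gamma)$. There is an infinite $1$-span sequence, with coefficients depending only on $\Gamma$ and $\mu_0$, such that*

$$4\Gamma\mu_k\le(4\Gamma\mu_0)^{\rho^{k-1}}\qquad(k\ge0).$$

**Proof:** Prescribe the gaps by $\mu_1=\mu_0/2$ and $\mu_{k+1}^2=4\Gamma\mu_k\mu_{k-1}^2$. The numbers $l_k=-\log(4\Gamma\mu_k)$ satisfy $l_0\ge3$, $l_1=l_0+1$ and $l_{k+1}=l_k/2+l_{k-1}$. Hence $l_k\ge\rho^{k-1}l_0$. Their differences obey the same recurrence, and the first two are at least 1. So $\mu_{k+1}\le\mu_k/2$.

Put $h^k=x^k-\frac12\mu_kp(x^k)$, $x^1=h^0$, and

$$x^{k+1}=h^k+\beta_k(h^k-h^{k-1}),\qquad \beta_k=\frac{\mu_k-2\mu_{k+1}}{\mu_{k-1}-\mu_k}.$$

These points have the prescribed gaps, and $0\le\beta_k\le2\mu_k/\mu_{k-1}\le1$.

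We claim that $\|z^k\|_\infty\le\mu_k$, which also makes $x^k$ interior. If this holds at $j$, then (6) and (8) give $\|w(h^j)\|_\infty\le\Gamma\mu_j^3$. So $\|w(x^1)\|_\infty\le\mu_1^2$, and inductively

$$\|w(x^{k+1})\|_\infty\le2\Gamma\mu_k^3+2\Gamma\mu_k\mu_{k-1}^2\le\mu_{k+1}^2 .$$

Finally, the coefficients in (5) are nonnegative, and so at most $\mu_0$. ∎

## 6 Linear Programs with Prescribed Directions

We turn to the lower bound. Our programs minimize $\mu$ over the pyramid

$$\Delta=\{(\mu,\xi)\in\mathbb R^{1+\nu}:\ |\xi_i|\le\mu\le1,\ i=1,\dots,\nu\}.$$

A *description* of $\Delta$ is a finite list of affine functions $\ell_j$, with repetitions allowed. It consists of copies of $1-\mu$, equally many copies of $\mu+\xi_i$ and $\mu-\xi_i$ for each $i$ (each of these functions occurring at least once), and functions that are positive on $\Delta$.

The map $(\mu,\xi)\mapsto x=(\ell_j(\mu,\xi))_j$ is injective. Write its image as $\{Ax=b\}$ and choose $c$ with $c^Tx=\mu$. This gives a program satisfying Assumptions 1–3 whose unique solution is the apex.

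The set $N$ indexes the functions $\mu\pm\xi_i$. Optimal dual slacks sum to 1 over $N$, and $s_N=e/q$ is one of them, so $s_N^*=e/q$. The entries of $z(x)$ are therefore the numbers $\pm\xi_i/\mu$, and we now write $z=\xi/\mu$. Likewise, if $p(x)$ is written as $(1,g)$ in the coordinates $(\mu,\xi)$, the entries of $g(x)$ are $\pm g_i$. So (8) keeps its form. By (2), the vector $p=(1,g)$ is determined by

$$\sum_j\frac{\partial\ell_j}{\partial\xi_i}\,\frac{\nabla\ell_j^Tp}{\ell_j^2}=0\qquad(i=1,\dots,\nu). \tag{12}$$

**Theorem 10** *Let $\psi_1,\dots,\psi_\nu$ be continuous on $\Delta$ and zero near the apex, with $\psi_i$ depending only on $\mu,\xi_1,\dots,\xi_{i-1}$. Define*

$$\bar g_i=\frac{2z_i-(1-z_i^2)^2\psi_i}{1+z_i^2}. \tag{13}$$

*For every $\eta>0$ there is a description of $\Delta$ for which $\|g-\bar g\|_\infty\le\eta\mu^2$ at all interior points.*

**Proof:** By approximating $\psi_i/\mu^2$ uniformly, we may assume that $\psi_i$ is smooth on the whole space and vanishes for $\mu\le\mu'$, where $\mu'>0$. Put $\bar p=(1,\bar g)$.

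*Potentials.* There are smooth functions $G_i(\mu,\xi_1,\dots,\xi_{i-1})$ with

$$\nabla G_i^T\bar p=2\psi_i/\mu^2\quad\text{on }\Delta\setminus\{0\}. \tag{14}$$

Indeed, the equations $d\xi_j/d\mu=\bar g_j$, $j<i$, form a closed smooth system on $\mu>0$. Multiply its right side by a smooth compactly supported function of $(\xi_1,\dots,\xi_{i-1})$ that equals 1 on $[-1,1]^{i-1}$. The trajectories then exist for all $\mu>0$. Let $G_i=0$ for $\mu\le\mu'$, and elsewhere let $G_i$ be the integral of $2\psi_i/\mu^2$ along the trajectory from the level $\mu'$.

*Approximation.* Let $v=(\mu,\xi_1,\dots,\xi_{i-1})$. Consider the functions $1/\ell$ with $\ell=1+a^Tv$, where $a$ is rational and $\|a\|_1\le\frac12$. The closure of their span in $C^1(\Delta)$ contains all derivatives of $(1+a^Tv)^{-1}$ with respect to $a$ at $a=0$. It thus contains all polynomials in $v$, and hence $G_i$. So there is a finite sum

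$$\tilde G_i=-\sum_r c_{ir}/\ell_{ir},$$

with nonzero rational $c_{ir}$, whose gradient is as close to $\nabla G_i$ on $\Delta$ as we wish.

*The description.* For a rational $0<\theta\le\frac14$, take the following weighted functions.

| Function | Weight |
|---|---|
| $1-\mu$ | $1$ |
| $\mu\pm\xi_i$ | $\theta^{2i}$ |
| $\ell_{ir}+\theta\operatorname{sgn}(c_{ir})\,\xi_i$ | $\theta^{2i-1}\lvert c_{ir}\rvert$ |

The functions in the last row are at least $\frac14$ on $\Delta$. After multiplication by a common denominator, the weights become numbers of copies. Dividing equation $i$ of (12) by the weight of $\mu\pm\xi_i$ gives

$$\frac{2(1+z_i^2)g_i-4z_i}{\mu^2(1-z_i^2)^2}+(Wp)_i=0, \tag{15}$$

where the matrix $W$ collects the contributions of the last row of the table.

Consider row $i$ of $W$ as $\theta\to0$. Functions with first index $i'<i$ do not involve $\xi_i$ and contribute nothing. Those with $i'>i$ contribute $O(\theta^{2(i'-i)-1})$. The contribution of those with $i'=i$ tends to $\sum_rc_{ir}\nabla\ell_{ir}^T/\ell_{ir}^2=\nabla\tilde G_i^T$. All of this is uniform on $\Delta$. So $W$ can be made uniformly as close as we wish to the matrix $\bar W$ with rows $\nabla G_i^T$.

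*Comparison.* By (13) and (14), $\bar g$ satisfies (15) with $\bar W$ in place of $W$. Let $\Theta$ be diagonal with entries $(1-z_i^2)^2/(2+2z_i^2)$, and let $W_\xi$ be $W$ without its first column. Subtraction gives

$$(I+\mu^2\Theta W_\xi)(g-\bar g)=-\mu^2\Theta(W-\bar W)\bar p .$$

The matrix $\mu^2\Theta\bar W_\xi$ is bounded and strictly lower triangular. So $I+\mu^2\Theta\bar W_\xi$ has a uniformly bounded inverse, and so does $I+\mu^2\Theta W_\xi$ when $W$ is close to $\bar W$. Since $\bar p$ is bounded, the theorem follows. ∎

## 7 A Growth Lemma

In Section 8 the progress of a method will be recorded by three numbers. Roughly, $2^{-E}$ is the smallest gap within reach, $2^{-T}$ is the best centering achieved, and $2^{-R}$ is the gap at which it was achieved. The "near" case below corresponds to a corrector step. Put $\kappa=(1+\rho)/2$, and let $V(E,T,R)$ be the largest of

$$V_1=E+\lambda T,\qquad V_2=\kappa\Big(E+\frac T2\Big),\qquad V_3=\kappa\rho E,$$

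$$V_4=\min\Big\{\kappa\rho^2\Big(R+\frac T2\Big),\ 2R+\lambda T\Big\}.$$

**Lemma 11** *Let $0\le T\le\min\{E,2R\}$. Let $r$ and $t$ satisfy $t\le2r$, $t\le2T$, and one of*

$$\text{(far)}\quad \frac t2+\max\{r,R\}\le E,\qquad\qquad\text{(near)}\quad R\le r\le R+2 .$$

*Define*

$$E'=\max\big\{E,\ \min\{T,t\}+\max\{r,R\}\big\},\qquad (T',R')=\begin{cases}(t,r)&\text{if } t>T,\\ (T,R)&\text{otherwise.}\end{cases} \tag{16}$$

*Then $0\le T'\le\min\{E',2R'\}$ and $V(E',T',R')\le\rho\,(V(E,T,R)+4)$.*

**Proof:** If $t>T$, then $t\le2r=2R'$ and $t\le T+r\le E'$. This gives the first claim.

In the near case replace $R$ by $r$. This raises $V$ by at most 4, since $\kappa\rho^2<2$. It leaves $E'$ and $T'$ unchanged and does not lower $R'$. So it suffices to prove $V'\le\rho V$, with "near" now meaning $r=R$. Primes denote values at the new triple.

*Bounds on $V_1',V_2',V_3'$ when $E'=E$ or the far condition holds.* We claim that

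$$T'\le E,\qquad E'\le E+\frac T2,\qquad E'+\frac{T'}2\le E+T. \tag{17}$$

If $E'=E$, these follow from $T'\le E'$ and $T'\le2T$. Otherwise the far condition gives $t\le t/2+r\le E$ and $E'\le E-t/2+\min\{T,t\}$. Then (17) follows on using $\min\{T,t\}+T'=T+t$. From (17) and $T\le E$,

$$\begin{aligned}
V_1'&\le E+T+(\lambda-\tfrac12)E=\rho V_1,\\
V_2'&\le\kappa(E+T)\le\rho E+T=\rho V_1,\\
V_3'&\le\rho V_2 .
\end{aligned}$$

*Bound on $V_4'$ in the far case.* If $t\le T$, then $V_4'=V_4$. If $t>T$, then $R'+T'/2\le E$, so $V_4'\le\kappa\rho^2E=\rho V_3$.

*The remaining bounds in the near case.* Here $R'=R$ and $T'\le2S$, where $S=\min\{T,R\}$. For $V_1',V_2',V_3'$ we may assume $E'>E$, so that $E'\le R+T$. The resulting upper bounds are listed below. The last three columns give their values divided by $R$, with decimals truncated.

| Quantity | Upper bound | $T=0$ | $T=R$ | $T=2R$ |
|---|---|---|---|---|
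| $V_1'$ | $R+T+2\lambda S$ | $1$ | $2\rho+1$ | $2\rho+2$ |
| $V_2'$ | $\kappa(R+T+S)$ | $1.14$ | $3.42$ | $2\rho+2$ |
| $V_3'$ | $\kappa\rho(R+T)$ | $1.46$ | $2.92$ | $4.38$ |
| $V_4'$ | $2R+2\lambda S$ | $2$ | $2\rho+1$ | $2\rho+1$ |

At the same three points, $\rho V_4/R$ equals $2.39\ldots$, $\ 2\rho+1=3.56\ldots$ and $2\rho+2=4.56\ldots$. Each bound is affine in $T$ on $[0,R]$ and on $[R,2R]$, while $\rho V_4$ is concave in $T$. So every bound is at most $\rho V_4$ for $0\le T\le2R$. ∎

## 8 The Lower Bound

We build a field with many hyperplanes that contain the starting point and miss the apex. As long as all computed directions are parallel to one of them, no span sequence can leave it. Estimate (8) leaves enough freedom to keep many of these hyperplanes in force.

Fix $K\ge1$ and $0<\mu_0\le2^{-8}$, and put $\mu_*=\mu_0^{7\rho^K}$. A *test* is a pair $(U,\delta)$, and an affine function $f(u)=f_0+f_1u$ *passes* it if $|f(U)|\le\delta$. Let $\mathcal F$ be the finite set of all $f$ whose coefficients are integer multiples of $\mu_*^3/16$ and which pass the two tests

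$$(0,\mu_0^2),\qquad(1/\mu_0,\mu_0^2). \tag{18}$$

The pyramid has one coordinate $\xi_{l,f}$ for each layer $l=0,\dots,K$ and each $f\in\mathcal F$, ordered by layer. The starting point is $(\mu_0,\xi^0)$ with $\xi^0_{l,f}=f_1+f_0\mu_0$. By (18), $\|z^0\|_\infty\le\mu_0^2$.

With $u=1/\mu$, define

$$Z_l=\max\big(\{\mu\}\cup\{|z_{l',f'}|:\ l'<l,\ f'\in\mathcal F\}\big),\qquad \chi_f(\mu)=\frac{f(2u)-f_0f(u)^2}{\max\{(1-f(u)^2)^2,\ 1/2\}}.$$

Let $\psi_{l,f}$ be the point of $[-2Z_l^2,2Z_l^2]$ nearest to $\chi_f(\mu)$, multiplied by a continuous cutoff in $\mu$. The cutoff has values in $[0,1]$, and equals 0 for $\mu\le\mu_*/2$ and 1 for $\mu\ge\mu_*$. These functions satisfy the hypotheses of Theorem 10. The field $\bar g$ given by (13) is continuous on $\Delta\setminus\{0\}$, and

$$\|\bar g-2z\|_\infty\le2\|z\|_\infty^3+2\max\{\mu,\|z\|_\infty\}^2\le4(\|z\|_\infty^2+\mu^2). \tag{19}$$

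Call $(\mu_j,\xi^j)\in\Delta$, $j=0,\dots,k$, with $k\le K$, a *model sequence* if it begins at the starting point, has $\mu_j\ge\mu_*$ for $j<k$, and satisfies (5) with $(1,\bar g)$ in place of $p$ and with arbitrary coefficients. Given such a sequence, put $\mathcal F_0=\mathcal F$, and for $j<k$ put $u_j=1/\mu_j$,

$$\sigma_j=\max\Big\{\mu_j,\ \max_{f\in\mathcal F_j}|f(u_j)|\Big\},\qquad \mathcal F_{j+1}=\{f\in\mathcal F_j:\ f\text{ passes }(2u_j,\sigma_j^2/2)\}.$$

**Lemma 12** *If $j\le k$, $f\in\mathcal F_j$ and $l\ge j$, then $\bar g_{l,f}=f_0$ at the points $0,\dots,j-1$ of the sequence, and $\xi^j_{l,f}=f_1+f_0\mu_j$.*

**Proof:** The second statement follows from the first, because the linear function $\xi_{l,f}-f_0\mu$ then vanishes on every direction used. We prove the first by induction on $j$. For $j=0$ there is nothing to show.

Let $j<k$, $f\in\mathcal F_{j+1}$ and $l\ge j+1$. By the induction hypothesis only the point $j$ needs attention, and there $z_{l,f}=f(u_j)$. The hypothesis also applies to layer $j$ and all of $\mathcal F_j$. It shows that $\sigma_j\le Z_l\le1$ at this point.

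Thus $|f(2u_j)|\le\sigma_j^2/2\le\frac12$. Since $|f_0|\le\frac12$ and $f(u_j)=(f_0+f(2u_j))/2$, we get $|f(u_j)|\le\frac12$. So the denominator of $\chi_f(\mu_j)$ is $(1-f(u_j)^2)^2$. As $|f(u_j)|\le\sigma_j$,

$$|\chi_f(\mu_j)|\le2(\sigma_j^2/2+\sigma_j^2/2)\le2Z_l^2 .$$

Hence $\psi_{l,f}=\chi_f(\mu_j)$, and (13) gives

$$\bar g_{l,f}=\frac{2f(u_j)-f(2u_j)+f_0f(u_j)^2}{1+f(u_j)^2}=f_0 .\qquad∎$$

**Proposition 13** *Every model sequence has $\mu_k>\mu_0^{7\rho^k}$.*

**Proof:** Give the test $(U,\delta)$ the *depth* $r=5+\log U$, with $\log0=-\infty$, and the *accuracy* $t=10-\log\delta$. Call $(E,T,R)$ a *state* for a list of tests if one test, the pivot, has depth $R$ and accuracy $T$, and every other test satisfies

$$t\le T,\qquad t+\max\{r,R\}\le E. \tag{20}$$

With $L=5+\log(1/\mu_0)$, the triple $(3L,2L,L)$ is a state for (18).

If a test of depth $r$ and accuracy $t$ is added, (16) is a state for the longer list. This is immediate if $t\le T$. If $t>T$, the new test becomes the pivot. The old pivot satisfies (20) by the definition of $E'$. Any other old test $(\tilde r,\tilde t)$ has $\tilde t+\tilde r\le E$ and $\tilde t+r\le T+r\le E'$. We thus obtain states $(E_j,T_j,R_j)$ for the tests that define $\mathcal F_j$.

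*Two members of $\mathcal F_j$.* Drop the index on the state, and let $U_p=2^{R-5}$. Consider

$$f^{\rm I}(u)=2^{9-T},\qquad f^{\rm II}(u)=2^{14-E}(u-U_p).$$

By (20), every test has $\delta\ge2^{10-T}$, and every test but the pivot has $\delta\ge2^{15-E}\max\{U,U_p\}$. So both functions satisfy $|f(U)|\le\delta/2$ for all the tests.

Round their coefficients up to multiples of $\mu_*^3/16$. On $[0,2/\mu_*]$ this changes the values by at most $\mu_*^2/4$. Every test has $U\le2/\mu_*$ and $\delta\ge\mu_*^2/2$. Hence the rounded functions lie in $\mathcal F_j$. For $j<k$ it follows that

$$\max\{|f^{\rm I}(u_j)|,\ |f^{\rm II}(u_j)|\}\le\sigma_j+\mu_*^2/4\le2\sigma_j. \tag{21}$$

*The new test satisfies the hypotheses of Lemma 11.* It has $r=6+\log u_j$ and $t=11-2\log\sigma_j$. From $\sigma_j\ge\mu_j$ we get $t\le2r$. From (21) we get $\sigma_j\ge2^{8-T}$, so $t\le2T$. If $r\notin[R,R+2]$, then $u_j\notin[U_p/2,2U_p]$, and so

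$$|u_j-U_p|\ge\tfrac12\max\{u_j,U_p\}\ge2^{\max\{r,R\}-7}.$$

Now (21) gives $\sigma_j\ge2^{6-E+\max\{r,R\}}$, which implies the far condition.

*Conclusion.* The initial state has $V=(2\rho+2)L$. Applying Lemma 11 $k$ times,

$$\kappa\rho E_k\le\rho^k\Big((2\rho+2)L+\frac{4\rho}{\rho-1}\Big).$$

Since $\log(1/\mu_0)\ge8$, this gives

$$E_k\le\rho^k\big(3.2\log(1/\mu_0)+29\big)\le7\rho^k\log(1/\mu_0).$$

Let $f\in\mathcal F_k$ be the rounded $f^{\rm II}$, so that $f_1\ge2^{14-E_k}$. By Lemma 12 and feasibility, $|f_1+f_0\mu_k|=|\xi^k_{k,f}|\le\mu_k$. Hence $\mu_k\ge f_1/2>2^{-E_k}\ge\mu_0^{7\rho^k}$. ∎

We can now prove the main theorem.

**Theorem 14** *Let $K\ge1$, $M\ge1$ and $0<\mu_0\le2^{-8}$. There are a program in $\mathcal C(5)$ and an interior point $x^0$, with $\mu(x^0)=\mu_0$ and $\|z(x^0)\|_\infty\le\mu_0^2$, such that every $M$-span sequence $x^0,\dots,x^k$ with $k\le K$ satisfies*

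$$c^Tx^k-c^*>\mu_0^{\,7\rho^k}.$$

**Proof:** For each $\eta=1,\frac12,\frac13,\dots$, take the description of $\Delta$ that Theorem 10 gives for the field $\bar g$ above. By (19), all these programs lie in $\mathcal C(5)$. In the coordinates $(\mu,\xi)$ they have the same feasible set and the same starting point.

Suppose that each has an $M$-span sequence violating the bound. Stop each sequence at its first violation, so that all earlier gaps exceed $\mu_*$. Pass to a subsequence of the programs along which the stopping index $k$ is constant and the points and coefficients converge. This is possible because $\Delta$ and $[-M,M]$ are compact.

The directions converge uniformly to $(1,\bar g)$, which is continuous where $\mu\ge\mu_*$. So the limit is a model sequence with $\mu_k\le\mu_0^{7\rho^k}$, contrary to Proposition 13. ∎

Theorem 9 applies to these programs and starting points. The best gap that can be guaranteed with $k$ directions therefore lies between $\mu_0^{7\rho^k}$ and $(20\mu_0)^{\rho^{k-1}}$, for every $M\ge1$.

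## 9 Relative Efficiency

Consider a method whose first $k$ steps form an $M_k$-span sequence, where $M_k$ does not depend on the program. Say that it has *uniform $j$ step order* $P>1$ on $\mathcal C(5)$ if there are constants $k_0$, $\theta$ and $\bar\mu>0$ with the following property. For every program in the class, and every start with $\mu_0\le\bar\mu$ and $\|z^0\|_\infty\le\mu_0^2$,

$$\mu_{k_0}\le\theta\mu_0,\qquad \mu_{k+j}\le\theta\mu_k^P\quad(k=k_0,\ k_0+j,\ k_0+2j,\dots).$$

**Corollary 15** *A uniform $j$ step order on $\mathcal C(5)$ is at most $\rho^j$. In particular, a uniform two step order is at most $\rho^2=1.640\ldots$.*

**Proof:** Let $C=\theta^{1/(P-1)}$, and fix $\mu_0\le\min\{\bar\mu,2^{-8}\}$ with $C\theta\mu_0\le\frac12$. Then $C\mu_{k_0+ij}\le2^{-P^i}$ for all $i$ and all programs in the class. Theorem 14 with $K=k_0+ij$ gives $C\mu_0^{7\rho^{k_0+ij}}\le2^{-P^i}$. Now let $i\to\infty$. ∎

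Ostrowski's efficiency of a method that reaches order $P$ with $j$ directions is $(\ln P)/j$, the cost of one direction being the unit of work.

| Method | Order | Directions | Efficiency |
|---|---|---|---|
| Tsuchiya and Monteiro [11] | 1.3 | 2 | 0.1312 |
| Saigal [8] | 2 | 3 | 0.2310 |
| Theorems 8 and 9 | $\rho$ | 1 | 0.2475 |
| Uniform upper limit (Corollary 15) | $\rho^j$ | $j$ | 0.2475 |
| Two step quadratic | 2 | 2 | 0.3466 |

One momentum term raises the efficiency of the three step method by about 7%. For uniform rates and bounded combinations of affine scaling directions, no further gain is possible, however much memory is used.

## References

[1] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky, "The central path visits all the vertices of the Klee–Minty cube," *Optimization Methods and Software* 21 (2006) 851–865.

[2] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

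[3] I. I. Dikin, "The convergence of dual variables," Technical Report, Siberian Energy Institute, Irkutsk, 1991.

[4] V. V. Kovacevic-Vujcic, "Improving the rate of convergence of interior point methods for linear programming," *Mathematical Programming* 52 (1991) 467–479.

[5] M. S. Morshed and M. Noor-E-Alam, "Generalized affine scaling algorithms for linear programming problems," arXiv:1804.07373, 2018.

[6] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[7] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, New York, 1960.

[8] R. Saigal, "A three step quadratically convergent implementation of the primal affine scaling method," Technical Report 93-9, Department of Industrial and Operations Engineering, University of Michigan, 1993.

[9] R. Saigal, "The primal power affine scaling method," *Annals of Operations Research* 62 (1996) 375–417.

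[10] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[11] T. Tsuchiya and R. D. C. Monteiro, "Superlinear convergence of the affine scaling algorithm," *Mathematical Programming* 75 (1996) 77–110.

[12] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[13] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[14] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* 59 (1993) 151–162.
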